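# How Sparse Can Contrastive Views Be? Tight Budgets for Uniform Edge Sampling on Large Collections of Local Subgraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph contrastive learning replaces the local subgraph of each node by sampled views, and pools the views of all nodes or of a weighted coreset. We ask how many edges a view must sample for the pooled distribution to determine the local subgraphs and their weights. Our views are unlabeled, keep all nodes and features, and draw $k$ edges uniformly and independently. For any $M$ non-isomorphic subgraphs with at most $n$ nodes, we prove that $k=O(n\log\log(Mn)+\log M)$ suffices. We also prove that this order is necessary whenever $2^{8\log^2 n}\le M\le 2^{n^2}$, even with unit weights. The classical counting argument gives only $O(n\log n+\log M)$. Above our threshold, a coreset that exactly preserves the distribution of positive pairs can do nothing but merge nodes with isomorphic local subgraphs. The main tool is an inequality between the rank of a set of Boolean vectors and the degrees of its indicator polynomials. The results concern exact distributions, not sample sizes or running times.**

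***Index Terms*—Graph Contrastive Learning, Coreset, Graph Reconstruction**

## I. Introduction

Graph contrastive learning trains an encoder on randomly perturbed views of a graph [2], [3]. The E²GCL framework of Li et al. [1] trains on a weighted subset of the nodes, called a coreset, and builds each view by sampling neighbors. Its authors want the coreset to represent the whole graph and the views to preserve locality. They observe that accuracy drops when too few neighbors are sampled.

Both goals depend on one question: *how much of the local structure survives in the pooled distribution of views?* Existing results leave three gaps.

First, the analysis in [1] assumes that views stay close to the original in aggregated features. It does not say how many edges they need.

Second, the classical reconstruction argument [4]–[7] pays for all $n!$ numberings of a subgraph. It therefore asks for about $\log n$ sampled edges per node, however few subgraphs there are.

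Third, the standard examples give the separate lower bounds $\Omega(n)$ and $\Omega(\log M)$. They do not show whether pooling more subgraphs makes each node more expensive.

TABLE I: Worst-case edge budget for $M$ pooled subgraphs with $n$ nodes.

| Source | Sufficient | Necessary ($M\le 2^{n^2}$) |
|---|---|---|
| Classical arguments | $O(n\log n+\log M)$ | $\Omega(n+\log M)$ |
| This paper | $O(n\log\log(Mn)+\log M)$ | the same order, if $M\ge 2^{8\log^2n}$ |

We answer the question for uniform edge sampling, as summarized in Tab. I. There are two technical challenges.

- A test of one edge reveals one bit, whereas locating a node can take $\log n$ bits. We recover the missing bits from the rank of the adjacency matrix.
- In regions of low rank, nodes cannot be located cheaply. We show that these regions split into small blocks, which can be counted without being located.

Our contributions are as follows.

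- We prove the upper bound of Tab. I for all graphs, node features and real weights.
- We prove the matching lower bound in the stated range. For example, if $M=2^{(\log n)^3}$, the optimal budget is $\Theta(\log\log n)$ edges per node.
- We characterize lossless coresets above the threshold, and show that the characterization can fail a constant factor below it.
- We show that $O(n+\log M)$ edges suffice for featureless graphs with few low-rank cuts.

## II. Preliminary and Related Works

Graphs are simple and undirected, logarithms have base two, and ranks are over $\mathbb R$. We write $A$ for the adjacency matrix and $e(X)$ for the number of edges of $X$. Isomorphisms preserve node features. The center of a local subgraph can be marked by a feature. Throughout, $n,M\ge2$.

### A. Graph Contrastive Learning

**Definition 1** (View)**.** *A $k$-view of $X$ keeps all nodes and features, draws $k\ge1$ edges of $X$ uniformly and independently, and merges repeated draws. It is observed up to isomorphism. An edgeless graph is its own view. We denote the law of the view by $P_X^k$.*

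Let $\mathrm{sub}(F,X)$ count the spanning subgraphs of $X$ isomorphic to $F$. Let $\mathrm{Sur}(k,j)$ count the surjections from $k$ elements onto $j$ elements. For $e(X)\ge1$,

$$P_X^k(F)=\mathrm{Sur}(k,e(F))\,\mathrm{sub}(F,X)/e(X)^k. \tag{1}$$

A positive pair consists of two independent views of one graph. The sampler of [1] also uses importance scores and edge addition, which we do not model.

### B. Coreset Selection

Coreset methods approximate training on all examples by training on a subset [1], [8], [9]. We use an exact version that does not depend on the encoder. Let $G_v$ be the local subgraph of node $v$.

**Definition 2** (Lossless Coreset)**.** *Weights $\lambda_v\ge0$ are lossless for $k$-views if*

$$\sum_v\lambda_v\,P^k_{G_v}\otimes P^k_{G_v}=\sum_v P^k_{G_v}\otimes P^k_{G_v}.$$

Such weights preserve the law of positive pairs and of negatives drawn from the pool. Hence they preserve the expected contrastive loss of every isomorphism-invariant encoder.

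### C. Graph Reconstruction

An *invariant* is a polynomial in the entries of $A$ that is unchanged by renumbering nodes. On graphs, the invariants of degree at most $k$ are spanned by the counts $\mathrm{sub}(F,\cdot)$ with $e(F)\le k$. Grochow and Urisman [10] give a recent account of their connection with edge reconstruction.

Following Lovász [4], Müller [5] obtained the $n\log n$ bound for edge reconstruction, and Alon et al. [6] extended it to group actions. The support bound for null designs [7] gives $\log(M\,n!)$ for $M$ graphs. Other work treats real edge weights [11], patterns of bounded degree [12], and noisy subgraphs of one random graph [13].

## III. View Budget Problem

The pooled law determines the weights of $M$ graphs if their view laws are linearly independent. Our main results locate the budget at which this is guaranteed.

**Theorem 1.** *There is an absolute constant $C$ such that, if*

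$$k\ge C\,(n\log\log(Mn)+\log M),$$

*then the laws $P_X^k$ of any $M$ pairwise non-isomorphic graphs with at most $n$ nodes are linearly independent.*

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for large $n$ and $2^{8\log^2n}\le M\le2^{n^2}$. There are two nonempty lists of $n$-node graphs, of equal length and with at most $M$ entries in total, such that:*

1. *no graph in one list is isomorphic to a graph in the other;*
2. *the lists have the same sum of $P_X^k\otimes P_X^k$ for every $k\le c\,(n\log\log M+\log M)$.*

*Each graph has a unique node adjacent to all others, which may be marked as its center. No other features are needed.*

**Corollary 1.** *Let a graph have $N$ nodes and local subgraphs with at most $n$ nodes. If $k$ satisfies Theorem 1 with $M=N$, then weights are lossless exactly when each isomorphism class of local subgraphs receives weight equal to its multiplicity.*

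*Conversely, for $n,M,k$ as in Theorem 2, some graph with at most $Mn$ nodes, whose one-hop subgraphs have at most $n$ nodes, has lossless weights in $\{0,1,2\}$ that omit a whole class.*

*Proof.* For the first part, take marginals in Definition 2 and apply Theorem 1. For the second, take the disjoint union of both lists. Give weight 2 to the centers in the first list, 0 to the centers in the second, and 1 to all other nodes. Only centers have local subgraphs with $n$ nodes. □

Theorem 2 is proved in Sec. VI. Theorem 1 follows from an algebraic statement, proved in Sec. IV and Sec. V.

**Theorem 3.** *Give nonzero real coefficients $c_X$ to a nonempty family of at most $M$ pairwise non-isomorphic $n$-node graphs without features. Then some invariant $g$ of degree $O(n\log\log(Mn)+\log M)$ satisfies $\sum_Xc_Xg(X)\ne0$.*

*Proof of Theorem 1.* Suppose that $\sum_X\lambda_XP_X^k=0$ with all $\lambda_X\neq0$. A view reveals the multiset of node features and whether the graph is edgeless. We may therefore assume that all the graphs have edges, have $n$ nodes, and assign the same feature to node $i$ for each $i$. By Eq. (1),

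$$\sum_X\lambda_X\,e(X)^{-k}f(X)=0 \tag{2}$$

for every polynomial $f$ of degree at most $k$ that has no constant term and is invariant under feature-preserving permutations.

We now encode the features. Add a tree made of three paths of lengths $1$, $2$ and $n+3$ with a common end. This tree has $n+7$ nodes and no nontrivial automorphism. Assign a different tree node to each feature value, and join each original node to the node of its feature. Finally, add a hub adjacent to the whole tree. The hub is the unique node of largest degree, so the resulting featureless graphs $X^+$ are pairwise non-isomorphic.

Apply Theorem 3 to the graphs $X^+$ with coefficients $\lambda_Xe(X)^{1-k}$. If $C$ is large, then $f(X)=e(X)g(X^+)$ contradicts Eq. (2). □

## IV. Anchor Selector

We call the graphs of Theorem 3 *hosts*. In this section, we select a set of nodes, called *anchors*, whose induced subgraph is recognized by a polynomial of low degree. The remaining nodes will split into small blocks.

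### A. Theoretical Analysis

Let $Y$ be a finite subset of a Boolean cube. An *indicator* of $y\in Y$ is a real polynomial equal to 1 at $y$ and to 0 on the rest of $Y$. Let $t_Y(y)$ be the least degree of an indicator.

The first lemma is the classical halving argument. Its bound on absolute values is of the kind used by Wigderson and Yehudayoff [14].

**Lemma 1.** *If $|Y|<2^{h+1}$ for an integer $h\ge0$, then every $y\in Y$ has an indicator of degree at most $h$ whose absolute value on the cube is at most $2^{h(h+3)/2}$. In particular, $t_Y(y)\le\log|Y|$.*

*Proof.* We use induction on $h$, the case $h=0$ being trivial. Let $z$ be a coordinatewise majority vector of $Y$. If $y\ne z$, choose $i$ with $y_i\ne z_i$. Fewer than $2^h$ points of $Y$ agree with $y$ at $i$. Multiply the indicator of $y$ among these points by $x_i$ or $1-x_i$. If $z\in Y$, take one minus the sum of the other indicators. This increases the bound by a factor of at most $2^{h+1}$. □

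The next lemma says that high rank forces much cheaper indicators. A related tool for general codes is the Kneser-type theorem of [15], which gives additive growth of dimension with degree. For Boolean vectors over $\mathbb R$, we obtain an exponential estimate.

**Lemma 2** (Rank Inequality)**.** *For an integer $s\ge1$, let $Y_s=\{y\in Y:t_Y(y)>11s\}$. Then*

$$\operatorname{rank}Y_s\le2^{-s}|Y_s|,\qquad \operatorname{rank}Y\le2\sum_{y\in Y}2^{-t_Y(y)/11}.$$

*Proof.* Assume that $Y_s$ is nonempty. Consider the functions $\nu$ on $Y$ that are orthogonal to all polynomials of degree at most $11s$. They all vanish outside $Y_s$. By linear duality, for each $y\in Y_s$ one of them is nonzero at $y$. A generic such $\nu$ therefore has support exactly $Y_s$.

Put $p=6s+3$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{Y_s}$ onto the space of functions $z\mapsto|\nu(z)|^{1/p}f(z)$, where $f$ is a linear form. We claim that $\Pi_{yy}\le2^{-s}$ for every $y$.

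Suppose not, and put $g=\Pi e_y/\Pi_{yy}$. Then $g=|\nu|^{1/p}f$ for a linear form $f$, with $g(y)=1$ and $\sum_z g(z)^2<2^s$. The set $Y'=\{z:|g(z)|\ge2^{-s}\}$ has fewer than $2^{3s}$ points. By Lemma 1, $y$ has an indicator $q$ in $Y'$ of degree at most $3s-1$ with $|q|\le2^{6s^2}$.

The polynomial $f^pq$ has degree at most $9s+2\le11s$, so

$$\sum_z\nu(z)f(z)^pq(z)=0.$$

The term $z=y$ has absolute value 1, and the other terms from $Y'$ vanish. The remaining terms have total absolute value at most

$$2^{6s^2}\,2^{-s(p-2)}\sum_zg(z)^2<1.$$

This contradiction proves the claim. Since $\operatorname{tr}\Pi=\operatorname{rank}Y_s$, the first inequality follows.

The principal submatrix of $\Pi$ on $Y_{s+1}$ has eigenvalues in $[0,1]$ and rank $\operatorname{rank}Y_{s+1}$. Hence

$$\operatorname{rank}Y_s-\operatorname{rank}Y_{s+1}\le2^{-s}|Y_s\setminus Y_{s+1}|.$$

This also holds for $s=0$ with $Y_0=Y$. Each $y\in Y_s\setminus Y_{s+1}$ satisfies $2^{-s}\le2\cdot2^{-t_Y(y)/11}$. Summing over $s$ gives the second inequality. □

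### B. Layered Selection

A *pattern* is a graph on a set of labels $J\subseteq[n]$. An *embedding* is an injection of $J$ into a host that preserves edges and non-edges. A pattern is *isolated in degree $d$* if it has an embedding, and some polynomial of degree at most $d$ in the adjacency variables on $J$ equals 1 on its embeddings and 0 on all other injections into hosts.

Fix sizes $b_0,\dots,b_L\ge0$, and declare some indices *free*. A *layering* is a sequence of disjoint node sets $B_0,\dots,B_L$ of a host with these sizes, such that the columns of

$$A[B_0\cup\dots\cup B_{i-1},\,B_i]$$

are linearly independent for every non-free $i$. The next lemma shows that ordering a non-free layer costs only a constant per node.

**Lemma 3.** *If the hosts have $K\ge1$ such layerings in total, then some pattern whose embeddings are all layerings is isolated in degree*

$$13n+11\log K+11\sum_{i\ \mathrm{free}}\log b_i!.$$

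*Proof.* Assign $b_i$ labels to layer $i$, and order the labels layer by layer. Let $\mathcal P$ be the set of patterns induced by labeled layerings. Then $|\mathcal P|\le K\prod_ib_i!$. The product of the Gram determinants of the non-free layers has degree at most $2n$. On injections into hosts, it is nonzero exactly when the induced pattern is in $\mathcal P$.

Reveal a pattern of $\mathcal P$ one label at a time. Given the pattern on the earlier labels, let $Y$ be the set of possible adjacency vectors of the next label to them. Append a coordinate 1 to each vector. This does not change $t_Y$, and ensures that $\operatorname{rank}Y\ge1$.

Suppose that the current layer is non-free and has $a$ unrevealed labels. Since $\mathcal P$ is closed under permutations within layers, any of these labels can come next. Their vectors are independent, so $\operatorname{rank}Y\ge a$.

Let $T(P)$ be the sum of the degrees $t_Y(y)$ met while revealing $P$. Applying Lemma 2 at every step gives

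$$\sum_{P\in\mathcal P}2^{-T(P)/11}\ge2^{-n}\prod_{i\ \text{non-free}}b_i!.$$

Thus some $P$ has $T(P)\le11\big(n+\log K+\sum_{i\ \mathrm{free}}\log b_i!\big)$. Multiply its indicators by the Gram determinants, and normalize. □

Lemma 3 already gives a linear budget for many graphs. The *cut-rank* of a node set $E$ is $\rho(E)=\operatorname{rank}A[E,V\setminus E]$, the real analogue of the function in [16]. It is unchanged by taking complements and is subadditive under unions.

**Theorem 4.** *Consider $M$ pairwise non-isomorphic featureless graphs with $n$ nodes, and let $\beta\ge1$. Suppose that for all $1\le q\le n$, each graph has at most $2^{\beta n/(\log2q)^2}$ node sets of cut-rank at most $n/q$. Then their view laws are linearly independent for $k\ge C(\beta n+\log M)$, where $C$ is absolute.*

For example, the hypothesis holds with bounded $\beta$ if every cut has rank at least a fixed fraction of its smaller side.

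*Proof.* Take as hosts the graphs in a supposed linear relation. Consider layerings that cover all nodes with nonempty layers, where exactly the layers of size one are free. Choose the lexicographically largest sequence of sizes over all hosts. In every layering with these sizes, the sets $D_i=B_0\cup\dots\cup B_i$ satisfy $\rho(D_i)\le b_{i+1}$ for $i<L$. Hence $\sum_i\rho(D_i)\le n$.

Let $w=\lceil\log n\rceil$, and choose $h\in\{0,\dots,2^w-1\}$ uniformly. For $0\le j<w$, let $E_j$ be the union of the layers $B_i$ for which bit $j$ of $i+h$ is 1. Subadditivity gives $\mathbb E\rho(E_j)\le n2^{-j}$. By Markov's inequality and a union bound, some $h$ satisfies $\rho(E_j)\le4n2^{-j/2}$ for all $j$.

The host, $h$ and the sets $E_j$ determine the layering. The hypothesis therefore gives $\log K=O(\beta n+\log M)$. Lemma 3 now isolates a pattern on all $n$ labels, which embeds in exactly one host. Summing its polynomial over all numberings gives an invariant $g$ that is nonzero on that host only. Then $e(X)g(X)$ contradicts Eq. (2). □

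### C. Anchor Selection for Arbitrary Graphs

We return to Theorem 3. Put

$$\theta=\lceil\log(Mn)\rceil,\qquad\mu=n/\theta^4.$$

If $n<\theta^4$, apply Lemma 1 to all numbered copies of the hosts and sum an indicator over all numberings. This proves Theorem 3 in degree $\log(M\,n!)\le\log M+4n\log\theta$. From now on, assume that $n\ge\theta^4$.

**Proposition 1.** *There are a pattern $P$ isolated in degree $O(n\log\theta+\log M)$, a symmetric matrix $\Psi$, and a subspace $U$ of dimension $O(\theta\mu)$ with the following properties. Given any embedding of $P$, call its image the anchors, and let $a(x)$ be the adjacency vector of a non-anchor $x$ to them. Then:*

1. *$a(x)\in U$ for every non-anchor $x$;*
2. *if distinct non-anchors $u,x$ are joined whenever*
$$S(u,x)=A[u,x]-a(u)^\top\Psi a(x)\ne0, \tag{3}$$
*every connected component has at most $\theta$ nodes.*

*Proof.* **Step 1: an optimal layering.** Consider all layerings in all hosts with $L\ge\theta$ and only index 0 free. Write $D=\bigcup_iB_i$. Choose the sizes that maximize the score

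$$|D|-\theta b_0-\mu L.$$

The empty layering with $L=\theta$ has score at least $-n$. Hence $b_0\le2n/\theta$ and $L\le2\theta^4$. There are at most $M(L+2)^n$ layerings with the chosen sizes, and $\log b_0!\le2n$. Lemma 3 therefore isolates a pattern $P_0$ in degree $O(n\log\theta+\log M)$.

Every embedding of $P_0$ has optimal score. Fix one, put $W=V\setminus D$, and let $y(x)$ be the adjacency vector of $x\in W$ to $D$. Two facts follow.

(a) The vectors $y(x)$ have rank at most $\mu$. Otherwise, appending a basis as a new layer would increase the score.

(b) Every $u\in W$ belongs to a set $E_u\subseteq W$ of size at most $\theta$ such that, for each $v\in E_u$, the function $x\mapsto A[v,x]$ agrees on $W\setminus E_u$ with a linear form in $y(x)$.

To prove (b), start with $E=\{u\}$. For $i=1,\dots,\theta$, look for $x\in W\setminus E$ such that the columns $B_i\cup\{x\}$ are independent on the rows $B_0\cup\dots\cup B_{i-1}\cup E$. If there is one, call it $x_i$ and add it to $E$.

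If all $\theta$ attempts succeeded, we could add $u$ to $B_0$ and each $x_i$ to $B_i$. This would increase the score by one. So some attempt fails, at a time when $|E|\le\theta$. Every column from $W\setminus E$ is then a combination of the columns $B_i$ on those rows. The columns $B_i$ are already independent on the earlier layers, so the coefficients are linear in $y(x)$. Reading the rows in $E$ proves (b) with $E_u=E$.

**Step 2: predicting adjacency.** Over all embeddings of $P_0$, choose disjoint sets $Z_1,\dots,Z_{2\theta+1}\subseteq W$, each with independent $y$-vectors, whose sequence of sizes is lexicographically largest. For any choice with these sizes, each $y(Z_j)$ spans the vectors of $W'=W\setminus\bigcup_jZ_j$.

For $u,x\in W'$ and each $j$, write $y(x)=\sum_{z\in Z_j}\alpha_zy(z)$ and form the prediction $\sum_{z\in Z_j}\alpha_zA[u,z]$. Suppose that a linear form $f$ agrees with the row of $u$ on all but at most $\theta$ nodes of $W$. Such a form exists by (b). Then at least $\theta+1$ of the predictions equal $f(y(x))$. Denote this majority value by $\Lambda(u,x)$.

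Thus $\Lambda(u,x)$ is linear in $y(x)$, and is determined by the labeled graph on $D\cup\bigcup_jZ_j\cup\{u,x\}$. Moreover, (b) gives

$$\Lambda(v,x)=A[v,x]\quad\text{for }v\in E_u\cap W',\ x\in W'\setminus E_u. \tag{4}$$

**Step 3: making the prediction bilinear.** Call a pair *asymmetric* if $\Lambda(u,x)\ne\Lambda(x,u)$. By Eq. (4), this requires $x\in E_u$ or $u\in E_x$.

Consider $h$ disjoint asymmetric pairs. At most $2\theta h$ asymmetric pairs run between them. By Turán's bound, we can keep at least $h/(4\theta+1)$ of them with none running between. The corresponding principal submatrix of $\Lambda-\Lambda^\top$ is nonsingular. By (a), $\Lambda-\Lambda^\top$ has rank at most $2\mu$. Hence $h\le(4\theta+1)\mu$.

Among all optimal choices in Step 2, choose a largest family of disjoint asymmetric pairs. Let $W''$ be the rest of $W'$. Subject to that, choose a largest set $Z_*\subseteq W''$ with independent $y$-vectors. Let $P$ be the pattern on $D$, the sets $Z_j$, these pairs and $Z_*$. It has $O(\theta\mu)$ more labels than $P_0$.

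Independence and asymmetry can be read from $P$. Every embedding of $P$ is therefore an optimal choice at each of the steps above. In particular, $\Lambda$ is symmetric on its set $W''$, and $y(Z_*)$ spans $y(W'')$. Write $y(u)=\sum_{z\in Z_*}\alpha_zy(z)$ and $y(x)=\sum_{z\in Z_*}\alpha'_zy(z)$. Linearity and symmetry give

$$\Lambda(u,x)=\sum_{z,z'\in Z_*}\alpha_z\alpha'_{z'}\Lambda(z,z').$$

This is a symmetric bilinear form that depends only on $P$, and we take $\Psi$ to represent it. By Eq. (4), the component of $u$ is contained in $E_u$, which proves property 2. Property 1 holds because $y(x)$ lies in the span of $y(Z_*)$ and $a(x)$ has only $O(\theta\mu)$ further coordinates.

**Step 4: isolating $P$.** Nodes in a non-free layer have distinct adjacency vectors to the earlier layers. An embedding of $P_0$ is thus determined by its host, its layer sets and the order of $B_0$. At most

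$$M(L+2)^n\,b_0!\,n^{O(\theta\mu)}$$

injections of the labels of $P$ extend an embedding of $P_0$. Lemma 1 gives an indicator of $P$ among their patterns, of degree $O(n\log\theta+\log M)$. Multiply it by the polynomial that isolates $P_0$. □

## V. Block Counter

Fix $P$ from Proposition 1. We call the components in Eq. (3) *blocks*. The *type* of a block is the isomorphism class of its induced graph, with each node $x$ carrying the vector $a(x)$. The *census* of an embedding is the vector $m=(m_\tau)$ that counts the blocks of each type.

The census determines the host, because adjacency between different blocks equals $a(u)^\top\Psi a(x)$. It remains to construct a polynomial of low degree that is nonzero on exactly one census.

### A. Theoretical Analysis

Let $\mathcal M$ be a set of at least two censuses. We use the following notation.

TABLE II: Notation associated with $\mathcal M$.

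| Symbol | Meaning |
|---|---|
| $\mathcal T$ | The types whose multiplicity is not constant on $\mathcal M$ |
| $\sigma_\tau$ | The number of nodes of type $\tau$, at most $\theta$ |
| $w$ | $\sum_{\tau\in\mathcal T}\sigma_\tau$, the number of nodes in one copy of each type |
| $Y$, $r$ | The set of vectors carried by these $w$ nodes, and its rank |

The first lemma uses a subgraph-counting induction in the style of Kelly [17].

**Lemma 4.** $|\mathcal M|\le Mn^r$.

*Proof.* Choose a set $R$ of $r$ anchor labels such that restriction to $R$ is injective on $Y$. It suffices to show that two embeddings into the same host, which agree on $R$ and have censuses in $\mathcal M$, have the same census. Identify $R$ with its common image.

For embedding $i\in\{1,2\}$, let $V_i$ be the union of its blocks with types in $\mathcal T$, and put $C_i=V\setminus V_i$. Matching the anchors and the remaining blocks gives an isomorphism from $C_1$ to $C_2$ that fixes $R$. The adjacency of $x\in V_i$ to $R$ determines $a(x)$. By Eq. (3), it determines the adjacency of $x$ to all of $C_i$, by the same rule for both embeddings.

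Call two subsets of $V\setminus R$ *similar* if an isomorphism between their induced graphs preserves adjacency to each node of $R$. We claim that $V_1$ and $V_2$ contain equally many $j$-subsets in each similarity class, and use induction on $j$.

Count all $j$-subsets of $V\setminus R$ in a given class according to their intersection with $C_i$. For a fixed nonempty intersection, the count depends only on the numbers of smaller subsets of $V_i$ in each class. By induction, corresponding nonempty intersections give equal counts for $i=1,2$. The totals are equal, so the counts for the empty intersection are equal too.

Taking $j=|V_1|=|V_2|$ shows that $V_1$ and $V_2$ are similar. The isomorphism preserves $a$, and hence $S$. It therefore preserves blocks and their types. □

Put $s=\lceil4\log\theta\rceil$. Call $y\in Y$ *cheap* if $t_Y(y)\le11s$ and at most $2^s$ of the $w$ nodes carry $y$.

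**Lemma 5.** *On embeddings with census in $\mathcal M$:*

1. *for every $\tau\in\mathcal T$, the count $m_\tau$ equals a polynomial in $A$ of degree $\log w+O(\theta^2)$;*
2. *if a cheap vector exists, then for some $\tau\in\mathcal T$ the count $m_\tau$ equals a polynomial of degree $O(\sigma_\tau\log\theta)$.*

*Proof.* Number the nodes of $\tau$ from 1 to $\sigma=\sigma_\tau$, and choose a spanning tree $T$ of the pairs with $S\ne0$. Describe a tuple of non-anchors by the Boolean vector listing their mutual adjacencies and their vectors $a$. Tuples of length $\sigma$ inside blocks with types in $\mathcal T$ have at most $w\theta^\sigma$ descriptions. Let $q$ be the indicator of the description of $\tau$ among these, given by Lemma 1. Consider

$$\sum_{\substack{x_1,\dots,x_\sigma\\ \text{distinct non-anchors}}}q(x_1,\dots,x_\sigma)\prod_{ij\in T}S(x_i,x_j). \tag{5}$$

Since $S$ has degree at most two, this polynomial has degree at most $\log w+\sigma(\log\theta+2)$.

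Only tuples inside one block contribute. Blocks with types outside $\mathcal T$ contribute a constant on $\mathcal M$. Up to this constant and a nonzero factor, Eq. (5) therefore equals

$$\sum_{\tau'\in\mathcal T}\mathrm{emb}(\tau,\tau')\,m_{\tau'},$$

where $\mathrm{emb}$ counts induced embeddings that preserve $a$. When types are ordered by size, the matrix $\mathrm{emb}$ is triangular with positive diagonal. Inverting it proves part 1.

For part 2, let $y$ be cheap, and let $\tau$ be a largest type in $\mathcal T$ that carries $y$. Then $\mathrm{emb}(\tau,\tau')=0$ for every other $\tau'\in\mathcal T$, so no inversion is needed. Number $\tau$ so that node 1 carries $y$. Take $q$ to be the indicator of $y$ in $Y$, evaluated at $a(x_1)$, times an indicator among the at most $2^s\theta^\sigma$ remaining descriptions. The degree of Eq. (5) is now at most $12s+\sigma(\log\theta+2)$. □

### B. Elimination Algorithm

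*Proof of Theorem 3.* Start with the polynomial that isolates $P$, and let $\mathcal M$ be the set of all censuses. While $|\mathcal M|\ge2$, we multiply by a factor that vanishes on some, but not all, of $\mathcal M$. We then remove the censuses on which it vanishes and update Tab. II.

Write $H=\log|\mathcal M|$. Lemma 4 gives $H\le\theta(r+1)$. By Proposition 1, initially $H=O(\theta^2\mu)=O(n/\theta^2)$. There are three kinds of step.

**Case 1: a cheap vector exists.** Take $\tau$ from part 2 of Lemma 5, and let $m^*$ be the largest value of $m_\tau$ on $\mathcal M$. Multiply by $\prod_{j=0}^{m^*-1}(m_\tau-j)$. This costs degree $O(m^*\sigma_\tau\log\theta)$ and fixes $m_\tau=m^*$ for the rest of the process.

Each type is fixed at most once, and the final census satisfies $\sum_\tau m_\tau\sigma_\tau\le n$. All steps of this kind therefore cost $O(n\log\theta)$.

In the other two cases, no vector is cheap. The vectors with $t_Y(y)>11s$ have rank at most $2^{-s}w$ by Lemma 2. At most $2^{-s}w$ vectors are carried more than $2^s$ times. Also $w>2^s$, since otherwise Lemma 1 would make every vector cheap. Hence $r+1\le3\cdot2^{-s}w$, and

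$$H\le3w/\theta^3. \tag{6}$$

Averaging $\sum_{\tau\in\mathcal T}\sigma_\tau m_\tau\le n$ over $\mathcal M$ gives a type $\tau\in\mathcal T$ whose mean multiplicity is at most $\eta=n/w$.

**Case 2: no vector is cheap and $\eta\ge1/2$.** At least half of the censuses have $m_\tau\le2\eta$. So some value $j$ occurs in at least a $1/(8\eta)$ fraction of $\mathcal M$. Multiply by $m_\tau-j$. Some census survives because $\tau\in\mathcal T$. The cost is $O(\theta^2)$ because $w\le2n$.

By Eq. (6), $H$ decreases by at least $w/(8n)\ge\theta^3H/(24n)$. Since $1\le H=O(n)$ before every step, there are $O(1+n\log n/\theta^3)=O(n/\theta^2)$ such steps. Their total cost is $O(n)$.

**Case 3: no vector is cheap and $\eta<1/2$.** Multiply by $m_\tau$. A nonempty part of $\mathcal M$ survives, of relative size at most $\eta$. Thus $H$ decreases by some $\delta\ge\log(w/n)>1$. The cost is $\log w+O(\theta^2)=O(\theta^2\delta)$. The decreases sum to $O(n/\theta^2)$, so these steps cost $O(n)$ in total.

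At the end, one census remains. The accumulated polynomial has degree $O(n\log\theta+\log M)$. It takes one fixed nonzero value on the numberings that embed $P$ with this census, and vanishes on all other numberings of all hosts. Its sum over all numberings is therefore an invariant that is nonzero on exactly one host. □

**Remarks:** For $M=2$, Theorem 3 shows that subgraph counts with $O(n\log\log n)$ edges determine every $n$-node graph, which improves the order of the bound in [5]. We do not claim that this special case is optimal.

## VI. Hard Instances

We now show that the factor $\log\log M$ is necessary. The graphs attach many nodes to a few anchors. Related parity gadgets appear in [12], [18].

### A. Construction

Let $\ell\ge5$ and $p=n-2\ell-1\ge1$. Take $2\ell$ anchors $b_{j,0},b_{j,1}$ for $j\in[\ell]$. On them, place the complement of the tree made of three paths of lengths $1$, $2$ and $2\ell-4$ with a common end. Given $z\in\{0,1\}^{p\times\ell}$, add $p$ nodes and join node $i$ to $b_{j,z_{ij}}$ for every $j$. Finally, add a center adjacent to all other nodes. Call this graph $X(z)$.

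The center is the only node adjacent to all others. The $p$ added nodes have degree $\ell+1$, while anchors have degree at least $2\ell-3>\ell+1$. The graph on the anchors has no nontrivial automorphism. Hence $X(z)\cong X(z')$ exactly when $z$ and $z'$ have the same multiset of rows.

All these graphs have the same number of edges. By Eq. (1), each coordinate of $P^k_{X(z)}\otimes P^k_{X(z)}$ is a polynomial in $z$ of degree at most $2k$ that is symmetric in the rows.

### B. Theoretical Analysis

*Proof of Theorem 2.* We give one pair of lists for each of the two terms, and use the pair with the larger bound.

**The term $\log M$.** Take $\ell=\lfloor n/4\rfloor$ and $d=\min(\lfloor\log M\rfloor,p\ell)$. Since $M\le2^{n^2}$, we have $d=\Omega(\log M)$. Let $d$ fixed entries of $z$ vary, and set the others to zero. Divide the resulting $2^d$ graphs into two lists by the parity of the number of ones. Isomorphisms preserve this parity, and every polynomial of degree less than $d$ has the same sum on both lists.

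**The term $n\log\log M$.** Let $D=2^\ell$ be the largest power of two not exceeding $\min(\log M/\log n,\ n/40)$. For large $n$, the assumptions on $M$ give

$$4\log n\le D\le p/20,\qquad p\ge n/2,\qquad\ell=\Omega(\log\log M).$$

The number of isomorphism classes is $T=\binom{p+D-1}{p}$, and $T\le\min(n^D,2^{p\ell})\le M$.

On Boolean matrices, the row-symmetric polynomials of degree at most $p\ell/20$ are spanned by orbit sums of multilinear monomials. These orbit sums correspond to multisets of $p$ Boolean rows with at most $p\ell/20$ ones in total. Let $T'$ be their number. We claim that

$$T'\le2^{-D/2}\,T. \tag{7}$$

Order the $D$ possible rows so that each of the first $D/2$ has at least $\ell/2$ ones. Encode a uniformly random multiset by $p$ stars and $D-1$ bars. A multiset counted by $T'$ has at most $p/10$ stars before bar number $D/2$. Thus at least $D/2$ bars lie among the first $p/10+D/2\le p/8$ positions. This event has probability at most $2^D8^{-D/2}=2^{-D/2}$, which proves Eq. (7).

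For each of the $2^T$ sets of isomorphism classes, record the totals of the $T'$ orbit sums. Each total is an integer between $0$ and $2^{2p\ell}$. Since $2p\ell+1<n^2\le2^{D/2}$, the number of possible records is at most

$$2^{(2p\ell+1)T'}<2^T.$$

Two different sets therefore have the same record. Remove their intersection. The remaining sets have equal size, because the constant polynomial is one of the orbit sums, and so both are nonempty. They have the same sum of $P_X^k\otimes P_X^k$ for every $k\le p\ell/40$. □

## VII. Conclusion

Under uniform edge sampling, the worst-case budget at which pooled views determine $M$ local subgraphs with $n$ nodes is $\Theta(n\log\log M+\log M)$, provided that $2^{8\log^2n}\le M\le2^{n^2}$. The upper bound $O(n\log\log(Mn)+\log M)$ holds for all $M$. Above it, isomorphism of local subgraphs is the only redundancy that a lossless coreset can remove.

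Three questions remain open here: the optimal budget for smaller $M$, the budget for score-based samplers such as that of [1], and the number of views needed to estimate the weights.
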